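# HETEROGENEITY STABILIZES PERFORMATIVE MEAN FIELD GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a performative mean field game, a continuum of players repeatedly retrains on data generated by its own earlier decisions. Retraining is known to converge when the strong monotonicity modulus α exceeds the sensitivity ε of the data, both measured in Sobolev norms. However, games that interact through finitely many averages have α = 0, and the existing remedy, a regularizer, moves the equilibrium. This paper shows that the diversity of the players supplies the missing modulus. First, for every equilibrium loss, the exact convergence threshold is α + κ, where κ measures the cost of moving the population away from its best response. Second, our main theorem bounds κ from below when the types have a bounded density and distinguish between nearly optimal decisions. It requires no convexity of the loss or the decision set, and its range of Sobolev exponents is optimal. Its hypothesis holds for an open dense set of smooth monotone games on any polytope, even with one-dimensional types. For additive Gaussian types with standard deviation σ, the threshold in the sliced Cramér distance is exactly α + σ√(2π) in every dimension. Third, N sampled players obey the same threshold, with an error of order N^{-1/2} uniformly in time. Finally, a recentered regularizer reaches the equilibrium of the original game at a linear rate under arbitrarily strong monotone feedback.

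## 1 INTRODUCTION

This paper asks when a large population that retrains on the consequences of its own decisions settles down. Anonymous (2026) formalized this setting as a *performative mean field game*, combining performative prediction (Perdomo et al., 2020) with mean field games (Lasry & Lions, 2007). That work proves convergence when ε < α.

The condition ε < α treats congestion between players as the only stabilizing force. If players interact through their average decision, as in all three experiments of that work, congestion cannot distinguish populations with the same average, and the global modulus is α = 0. The algorithm proposed there therefore adds congestion and converges to the equilibrium of a different game. The condition also makes no use of the distribution of types, although this distribution can decide the outcome.

**Example.** *(Recommendation System) A merchant of type θ keeps its price (x = 0) or raises it (x = 1). If a fraction 1/2 + q raised prices in the previous round, its loss is (εq − θ)x. Here α = 0. If all merchants have type 0, they switch together forever, for every ε > 0 and every initial q ≠ 0. If θ ∼ N(0, σ²), only merchants near indifference switch, and retraining converges whenever ε < σ√(2π).*

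For two decisions this calculation is classical. With a continuum of decisions and a nonconvex loss, a best response can jump among arbitrarily many local minima, at every scale. Moreover, a data shift that is small in the Sobolev norm need not be Lipschitz, and it can affect each type differently. We prove that the population nevertheless responds stably.

### 1.1 Contributions

1. **Exact Threshold:** We identify the convergence threshold α + κ for every equilibrium loss (Theorem 1).
2. **Stability from Heterogeneity:** We prove that κ > 0 under a separation condition, for the optimal range of Sobolev exponents (Theorem 2). We show that the condition is generic (Theorem 3) and compute the threshold for additive types (Theorem 4).
3. **Finite Populations and Algorithm Design:** We extend the threshold to N players with finite samples (Theorem 5). We also give an algorithm without regularization bias that tolerates any ε when the total feedback is monotone (Theorem 6).

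### 1.2 Related Work

**Performative Prediction.** The contraction arguments of Perdomo et al. (2020) and Narang et al. (2023) use strong convexity or strong monotonicity. Theorem 1(i) follows the same pattern with one additional term. For a single decision maker, Anagnostides et al. (2026) prove hardness just above the contraction threshold. Farina & Perdomo (2026) avoid convexity by seeking stable mixtures over deployments. We seek one stable population.

**Mean Field Games and Heterogeneity.** For monotone static games with nonconvex costs, Bayraktar et al. (2026) obtain an O(1/t) ergodic residual, and their metric rates require strong monotonicity. The idea that heterogeneity promotes uniqueness is established in economics (Herrendorf et al., 2000; Brock & Durlauf, 2001). Random linear perturbations are known to smooth best responses for finitely many actions (Hofbauer & Sandholm, 2002) and for nonconvex losses under Lipschitz changes (Suggala & Netrapalli, 2020). Theorems 2 and 3 allow types to enter nonlinearly and to have lower dimension than the decisions.

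**Optimal Transport.** The closest estimates to Theorem 2 come from optimal transport. Carlier et al. (2024) bound the near-singular sets of convex functions. Cazelles et al. (2026) control the L¹ distance between gradients by an integrated Fenchel–Young remainder, and Ford (2026) studies coercivity of transport plans. An L¹ estimate controls Lipschitz test functions, so using it through the Sobolev embedding costs one more derivative than performative mean field games assume. Our proof removes this loss wherever possible by localizing in type and decision simultaneously.

## 2 PROBLEM STATEMENT

### 2.1 Performative Mean Field Game

The type space $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior. The type distribution $\mu$ has density at most $M$. The decision space $\mathcal X\subset\mathbb R^d$ is any compact set with at least two points. Let $\mathcal P_\mu$ be the set of probability measures on $\Theta\times\mathcal X$ with first marginal $\mu$, and write $\langle v,\nu\rangle=\int v\,d\nu$.

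Put $D=p+d$ and fix $s>D/2$. For a signed measure, $\|\nu\|$ denotes its norm in $H^{-s}(\mathbb R^D)$. For a function, $\|v\|_s$ denotes the least $H^s(\mathbb R^D)$ norm of an extension. On Lipschitz domains these are equivalent to the norms of Anonymous (2026). The Riesz map $R:H^{-s}\to H^s$, a convolution with a Matérn kernel, makes $\langle R\nu,\nu'\rangle$ the inner product of $H^{-s}$.

When $\bar m$ generates the data and $m$ is played, the loss is
$$\mathcal L(\bar m,m)(\theta,x)=\mathbb E_{Z\sim\mathcal D_\theta(\bar m)}\,\ell(x,Z,\theta,m).$$
We assume that $\mathcal L$ is continuous from the weak topology into $C(\Theta\times\mathcal X)$.

**Definition 1.** *A game is α-monotone, with $\alpha\ge0$, and ε-sensitive if, for all arguments in $\mathcal P_\mu$,*
$$\langle\mathcal L(\bar m,m)-\mathcal L(\bar m,m'),m-m'\rangle\ge\alpha\|m-m'\|^2,\tag{1}$$
$$\|\mathcal L(\bar m,m)-\mathcal L(\bar m',m)\|_s\le\varepsilon\|\bar m-\bar m'\|.\tag{2}$$

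### 2.2 Retraining and Stable Equilibria

A *best response* to a continuous loss $c$ is a minimizer of $\langle c,\cdot\rangle$ over $\mathcal P_\mu$. Let $MFE(\bar m)$ be the set of $m$ that are best responses to $\mathcal L(\bar m,m)$.

**Definition 2.** *Retraining is any sequence with $m^{(t+1)}\in MFE(m^{(t)})$. A stable equilibrium is a measure $m^{PS}\in MFE(m^{PS})$. Its equilibrium loss is $\mathcal L(m^{PS},m^{PS})$.*

Both kinds of equilibrium exist by the Kakutani argument in Lemma 1 of Anonymous (2026), whose existence part uses only continuity and compactness.

## 3 THEORETICAL GUARANTEES

### 3.1 Growth and Separation

**Definition 3 (Growth Modulus).** *For a continuous loss $c$ with a best response $m_c$, let*
$$\kappa(c)=\inf_{m\in\mathcal P_\mu,\ m\ne m_c}\frac{\langle c,m-m_c\rangle}{\|m-m_c\|^2}.$$

The modulus is zero if the best response is not unique. The numerator is the average, under $m$, of the regret $e(\theta,x)=c(\theta,x)-\min_y c(\theta,y)$.

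**Definition 4 (Separation).** *Let $0<\lambda\le1\le\Lambda$. A continuous loss $c$ is $(\lambda,\Lambda)$-separated if $\nabla_\theta c$ exists and is Λ-Lipschitz on $\Theta\times\mathcal X$, and*
$$\lambda|x-y|\le|\nabla_\theta c(\theta,x)-\nabla_\theta c(\theta,y)|+\sqrt{e(\theta,x)}\tag{3}$$
*for all $\theta$, all $x$, and all minimizers $y$ of $c(\theta,\cdot)$.*

Thus a distant decision may be optimal too, provided that its loss depends differently on the type. Every loss $f(x)-\theta\cdot x$ with continuous $f$ is $(1,1)$-separated. Smooth losses that are strongly convex on a convex decision space are also separated.

### 3.2 Guarantees for the Stable Equilibrium

**Theorem 1.** *Let $c$ be continuous and let $m^{PS}$ be a best response to it. Consider all α-monotone, ε-sensitive games with $\mathcal L(m^{PS},m^{PS})=c$.*

*(i) If $\varepsilon<\alpha+\kappa(c)$, then in each of these games $m^{PS}$ is the only stable equilibrium, and retraining satisfies*
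$$\|m^{(t)}-m^{PS}\|\le\Big(\frac{\varepsilon}{\alpha+\kappa(c)}\Big)^t\|m^{(0)}-m^{PS}\|.$$

*(ii) If $\varepsilon>\alpha+\kappa(c)$, then one of these games has a second stable equilibrium, at which retraining can remain forever.*

The question is therefore when $\kappa(c)$ is positive. Call $s$ *admissible* if
$$s>\max\{D/2,\ d/2+1\}.$$
For $p\ge2$, this is just the standing assumption $s>D/2$.

**Theorem 2 (Main Theorem).** *If $s$ is admissible, every $(\lambda,\Lambda)$-separated loss satisfies*
$$\kappa(c)\ge\frac{\lambda^2}{C(p,d,s)\,M\Lambda}.\tag{4}$$
*If $s>D/2$ is not admissible, there is a smooth, strongly convex, separated loss with uniformly distributed types and $\kappa(c)=0$.*

The bound does not depend on $\mathcal X$ or on the number of local minima.

The equilibrium loss is determined by the game, and equilibrium tends to create ties between decisions. Separation could therefore be typical among losses and still fail at typical equilibria. The next theorem rules this out.

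**Theorem 3.** *Let $\mathcal X$ be a full-dimensional convex polytope and let $s$ be admissible. Let $F:\mathcal P_\mu\to C^2(\Theta\times\mathcal X)$ be continuous for the weak topology on $\mathcal P_\mu$, with $\langle F(m)-F(m'),m-m'\rangle\ge0$. There is an open dense set $U\subset C^2(\Theta\times\mathcal X)$ with the following property. For each $c_0\in U$ there are $r,\lambda,\Lambda>0$ such that, in every game with*
$$\sup_m\|\mathcal L(m,m)-c_0-F(m)\|_{C^2}\le r,$$
*every equilibrium loss is $(\lambda,\Lambda)$-separated.*

In particular, take $\mathcal L(\bar m,m)=c_0+F(m)+P(\bar m)$ with $c_0\in U$. Retraining converges linearly from every initial population for all performative shifts $P$ of sufficiently small $C^2$ size and sensitivity, even if $\alpha=0$.

The proofs of Theorems 1–3 are in Appendices B–D.

### 3.3 Additive Types

In this subsection only, let $\Theta=\mathbb R^d$. Let $\mu$ have a finite first moment and a continuous, radially nonincreasing density $\rho$. Let $\rho_0$ be the integral of $\rho$ over a hyperplane through the origin, with $\rho_0=\rho(0)$ if $d=1$.

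An *additive game* has $\mathcal L(\bar m,m)=f(x;\bar m,m)-\theta\cdot x$, where $f$ is jointly continuous and depends on the measures through their decision marginals. We use the max-sliced Cramér distance
$$|\nu|_C^2=\sup_{|u|=1}\int_{\mathbb R}\nu\{u\cdot x\le t\}^2\,dt,$$
and read (1) and (2) with this seminorm and its dual.

**Theorem 4.** *In every α-monotone, ε-sensitive additive game, retraining satisfies*
$$|m^{(t+1)}-m^{PS}|_C\le\frac{\varepsilon}{\alpha+1/\rho_0}\,|m^{(t)}-m^{PS}|_C.$$
*If $\varepsilon>\alpha+1/\rho_0$, there is such a game in which retraining has a cycle of period two.*

For $\mu=N(0,\sigma^2I_d)$ the threshold is $\alpha+\sigma\sqrt{2\pi}$. Hence no decision set or nonconvex loss, in any dimension, is worse than the binary example. The proof is in Appendix E.

### 3.4 Finite Population and Finite Sample Analysis

Draw $N$ types independently from $\mu$, once and for all, and let $\mu_N$ be their empirical distribution. Their aggregate best response can be discontinuous, and the same sampling error recurs in every round.

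**Assumption 1.** *Conditions (1) and (2) hold for all probability measures on $\Theta\times\mathcal X$, and $\|\mathcal L(\bar m,m)-\mathcal L(\bar m,m')\|_s\le\beta\|m-m'\|$ for some finite β. In round $t$, the players use a loss $\widehat{\mathcal L}_t$ with $\sup_m\|\widehat{\mathcal L}_t(m)-\mathcal L(m^{(t)},m)\|_s\le\sigma_n$.*

The last condition is the finite-sample event of Anonymous (2026). We allow any update $m^{(t+1)}\in\mathcal P_{\mu_N}$ with average regret at most $\omega^2$:
$$\langle\widehat{\mathcal L}_t(m^{(t+1)}),m^{(t+1)}-m\rangle\le\omega^2\quad\text{for all }m\in\mathcal P_{\mu_N}.\tag{5}$$
Mean-field equilibria for $\mu_N$ have $\omega=0$. With exact losses, pure Nash equilibria of the round have $\omega^2=O(\beta/N)$. For $\delta\in(0,1)$, put
$$\zeta=\sqrt{\log(e/\delta)/N},\qquad\chi=\sigma_n+\omega+\zeta.$$

**Theorem 5.** *Suppose Assumption 1 holds, $s$ is admissible, and the equilibrium loss $c$ of $m^{PS}$ is separated. Let $0<\kappa'<\kappa(c)$ and $\varepsilon<\alpha+\kappa'$. With probability at least $1-\delta$, every sequence satisfying (5) obeys, for all $t$,*
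$$\|m^{(t)}-m^{PS}\|\le\Big(\frac{\varepsilon}{\alpha+\kappa'}\Big)^t\|m^{(0)}-m^{PS}\|+C\chi,$$
*where $C$ does not depend on $t,N,\delta,\sigma_n,\omega$.*

The order $N^{-1/2}$ is optimal, since the mean type already fluctuates by that amount. The proof is in Appendix F.

## 4 ALGORITHM

Sensitivity ignores the direction of feedback. Let η satisfy
$$\langle\mathcal L(m,m)-\mathcal L(m',m'),m-m'\rangle\ge-\eta\|m-m'\|^2\tag{6}$$
on the same measures as (1). One can always take $\eta=\varepsilon-\alpha$. If the total feedback is monotone, as when prices rise with demand, one can take $\eta=0$ however large ε is.

Algorithm 1 is a proximal method (Rockafellar, 1976). Its congestion term is centered at the current population, so it vanishes at rest.

> **Algorithm 1** Recentered Retraining
>
> **Input:** a population $m^{(0)}$ and weights $\gamma_t>0$
>
> **for** $t=0,1,\dots$ **do**
> 1. Deploy $m^{(t)}$ and form $\widehat{\mathcal L}_t$ from the resulting data.
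> 2. Let $m^{(t+1)}$ satisfy (5) for the loss $m\mapsto\widehat{\mathcal L}_t(m)+\gamma_tR(m-m^{(t)})$.

**Theorem 6.** *In Theorem 5, replace $\varepsilon<\alpha+\kappa'$ by $g:=\kappa'-\eta>0$. If $\gamma_t\ge\varepsilon^2/g$ for $t\ge t_0$, then with probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\ge t_0$,*
$$\|m^{(t)}-m^{PS}\|\le\prod_{k=t_0}^{t-1}\Big(1+\frac g{2\gamma_k}\Big)^{-1/2}\|m^{(t_0)}-m^{PS}\|+C\chi.$$
*The constant $C$ is also independent of the weights. For the continuum population, the bound holds with $\zeta=0$.*

A large constant weight gives a linear rate. The choice $\gamma_t=(t+1)^a$ with $0<a<1$ needs no knowledge of the game, and makes the first term $\exp(-\Omega(t^{1-a}))$. The threshold $\eta<\kappa(c)$ cannot be raised, since the game constructed for Theorem 1(ii) has two stable equilibria with η arbitrarily close to $\kappa(c)$. The proof is in Appendix F.

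## 5 APPLICATIONS

**Recommendation System.** In the pricing game of Anonymous (2026), $\partial_\theta c=(1+x)z$, where $z$ is the expected number of clicks. The equilibrium loss is separated whenever $z>0$. This remains true for any continuous adjustment cost and any compact menu of prices.

**Ride Share Market.** In the ride share game of that work, the loss is strongly convex, the types have a bounded density, and each price increases with its own demand. Thus $\eta=0<\kappa(c)$. With exact losses, Algorithm 1 converges linearly to the unregularized equilibrium at every performative strength.

**Private Samples.** Suppose identical players have loss $f(x,m)-Z\cdot x$ with $Z\sim N(z(\bar m),\sigma^2I_d)$, and each averages $n$ private samples. The sampling error acts as an additive type. By Theorem 4, the threshold for convergence to the equilibrium of this sampled game is $\alpha+\sigma\sqrt{2\pi/n}$. More data per player can therefore destabilize the population.

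## 6 CONCLUSION

The stability of a performative mean field game is governed by the sum of the congestion modulus α and the growth modulus κ. Dispersed types make κ positive without convexity, generically and in the original Sobolev norms, and the effect survives in finite populations.

Two limitations remain. Theorem 3 is topological, so it gives no uniform lower bound on κ over its dense set. Also, we count rounds of retraining and do not address the cost of computing the equilibrium within a round.

## A Auxiliary Results

The three tools in this appendix are standard.

**Theorem 7 (Aumann, 1965).** *Let μ be atomless and let Φ be a bounded measurable correspondence with nonempty compact values in $\mathbb R^k$. The measurable selections of Φ and those of its convex hull have the same set of μ-integrals.*

Let $\mathcal Q_j$ be the grid of half-open cubes of side $h=2^{-j}$ in $\mathbb R^D$, and let $3Q$ be the concentric cube of side $3h$.

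**Lemma 1.** *If $\|v\|_{H^s}\le1$, then $v=\sum_{j\ge0}v_j$ uniformly, where $V_Q=\sup_{3Q}(|v_j|+h|\nabla v_j|)$ satisfies $\sum_{Q\in\mathcal Q_j}V_Q^2\le Ch^{2s-D}$.*

*Proof.* Define $v_j$ by restricting $\hat v$ to $2^j\le1+|\xi|<2^{j+1}$. Plancherel's theorem gives $\|\nabla^kv_j\|_{L^2}\le C_kh^{s-k}$. For an integer $K>D/2+1$, the rescaled Sobolev embedding gives
$$V_Q^2\le Ch^{-D}\sum_{k\le K}h^{2k}\|\nabla^kv_j\|_{L^2(3Q)}^2.$$
Sum over $Q$, using bounded overlap. Uniform convergence follows from $s>D/2$. ∎

**Lemma 2.** *Let $G_a:\Theta\to[0,1]$ be measurable and nondecreasing in $a>0$, with $\mu(G_a)\le Ba$. For $\tau\in(0,1]$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$\mu_N(G_a)\le(1+5\tau)Ba+C_\tau u/N\quad\text{for all }a>0.$$

*Proof.* Since $e^{\tau G_a}\le1+\tau(1+\tau)G_a$, Markov's inequality gives
$$\Pr[\mu_N(G_a)>(1+2\tau)Ba]\le e^{-\tau^2NBa}.$$
Apply this at the points $a_k$, $k\ge0$, defined by $\tau^2NBa_k=(1+\tau)^k(u+\log(2/\tau))$. The failure probabilities sum to at most $e^{-u}$. For any other $a$, use the least $a_k\ge a$. ∎

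## B Proof of Theorem 1

**(i)** Let $m_+\in MFE(m)$ and $\Delta=m_+-m^{PS}$. Definition 3 and (1) give
$$\langle\mathcal L(m^{PS},m_+),\Delta\rangle\ge(\alpha+\kappa(c))\|\Delta\|^2.$$
The equilibrium condition gives $\langle\mathcal L(m,m_+),\Delta\rangle\le0$. Subtracting and using (2),
$$(\alpha+\kappa(c))\|\Delta\|^2\le\varepsilon\|m-m^{PS}\|\,\|\Delta\|.$$
This proves the rate. Taking $m_+=m$ proves uniqueness.

**(ii)** Choose $m_1\ne m^{PS}$ such that, with $\Delta=m_1-m^{PS}$ and $r=\|\Delta\|$,
$$0\le k:=\langle c,\Delta\rangle/r^2<\varepsilon-\alpha.$$
Put $v=R\Delta/r$ and $u=krv-c$. Then $\|v\|_s\le1$, $\langle v,\Delta\rangle=r$ and $\langle u,\Delta\rangle=0$. The operator
$$W\nu=\big(\langle v,\nu\rangle u-\langle u,\nu\rangle v\big)/r$$
satisfies $\langle W\nu,\nu\rangle=0$ and $W\Delta=u$. Define
$$\mathcal L(\bar m,m)=c+(\alpha R+W)(m-m^{PS})-(\alpha+k)\langle v,\bar m-m^{PS}\rangle v.$$
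This loss is generated by scalar data with mean $\langle v,\bar m-m^{PS}\rangle$. It is α-monotone and $(\alpha+k)$-sensitive, and it satisfies (6) with $\eta=k$. Finally, $\mathcal L(m^{PS},m^{PS})=c$ and $\mathcal L(m_1,m_1)=0$, so both measures are stable. ∎

## C Proof of Theorem 2

**Step 1: Regret along lines of types.** Define
$$\varphi(\theta)=\max_x\big[\tfrac\Lambda2|\theta|^2-c(\theta,x)\big],\qquad Y(\theta,x)=\Lambda\theta-\nabla_\theta c(\theta,x).$$
Each function in the maximum is convex in θ. Hence φ is convex and
$$\varphi(\theta')\ge\varphi(\theta)-e(\theta,x)+Y(\theta,x)\cdot(\theta'-\theta).\tag{7}$$
Let $\Theta_0$ be the set of interior points where φ is differentiable, which has full measure. For $\theta\in\Theta_0$, (7) shows that every minimizer $y$ has $Y(\theta,y)=\nabla\varphi(\theta)$. By (3) the minimizer is unique. Call it $b(\theta)$, so that $m_c$ is the law of $(\theta,b(\theta))$.

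Fix a coordinate $i$ and the remaining coordinates $\theta_{-i}$. Let $\psi(t)=\sup_r[tr-\varphi(r,\theta_{-i})]$, where $r$ ranges over the section of Θ, and let $T_i(\theta_{-i},t)$ be the left derivative of ψ.

For $\theta\in\Theta_0$, consider the convex function $t\mapsto\varphi(\theta)+\psi(t)-t\theta_i$. It is nonnegative and vanishes at $\partial_i\varphi(\theta)$. By (7), its value at $Y_i(\theta,x)$ is at most $e(\theta,x)$. Let $I_i$ be the interval between $Y_i(\theta,b(\theta))$ and $Y_i(\theta,x)$. Integrating the derivative gives
$$e(\theta,x)\ge\int_{I_i}|\theta_i-T_i(\theta_{-i},t)|\,dt.\tag{8}$$
The point of (8) is that $T_i$ depends on neither $\theta_i$ nor $x$.

**Step 2: One cube.** For $Q\in\mathcal Q_j$ meeting $\Theta\times\mathcal X$, let $\iota_Q(\theta,x)$ indicate that $(\theta,x)\in Q$ or $(\theta,b(\theta))\in Q$. Put
$$g_Q(\theta,x)=\iota_Q(\theta,x)\min\{1,|x-b(\theta)|/h\}.$$
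Since $Y$ is $2\Lambda$-Lipschitz, the values of $Y_i$ on $Q$ lie in an interval of length $2\Lambda\sqrt D\,h$. Extend it by $\lambda h$ at each end to obtain $J_i$. If $\iota_Q=1$, an endpoint of $I_i$ lies in the original interval, so $|I_i\cap J_i|\ge\min\{|I_i|,\lambda h\}$. Separation therefore gives
$$\lambda h\,g_Q\le\sum_{i=1}^p|I_i\cap J_i|+\sqrt e.$$

For $a>0$ put $a'=(p+1)a$. Split $e/a$ into $p+1$ copies of $e/a'$. Apply (8) to $p$ of them, and use $\sqrt e/(\lambda h)-e/a'\le a'/(4\lambda^2h^2)$ for the last. This gives
$$g_Q-\frac ea\le\sum_{i=1}^p\int_{J_i}\Big(\frac1{\lambda h}-\frac{|\theta_i-T_i(\theta_{-i},t)|}{a'}\Big)_+dt+\frac{a'}{4\lambda^2h^2}.$$
The right side does not depend on $x$. Let $G_{Q,a}(\theta)$ be its minimum with 1 when θ lies in the projection of $Q$, and 0 otherwise. This function is nondecreasing in $a$.

Each integrand above has integral $a'/(\lambda h)^2$ over $\theta_i\in\mathbb R$. The other type coordinates range over a volume $h^{p-1}$, and $|J_i|\le C\Lambda h$. Hence, with $A=C(p,d)M\Lambda/\lambda^2$,
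$$g_Q\le G_{Q,a}+\iota_Qe/a,\qquad\mu(G_{Q,a})\le Aah^{p-2}.\tag{9}$$

**Step 3: One scale.** For $m\in\mathcal P_\mu$ write
$$E=\int e\,dm,\qquad E_Q=\int\iota_Qe\,dm,\qquad q_Q=\int g_Q\,dm.$$
Integrating (9) and optimizing over $a$ gives $q_Q^2\le4Ah^{p-2}E_Q$. Since $\sum_Q\iota_Q\le2$,
$$\sum_{Q\in\mathcal Q_j}q_Q^2\le8Ah^{p-2}E.\tag{10}$$

**Step 4: All scales.** Take $v$ as in Lemma 1. Using the gradient bound when $|x-b(\theta)|\le h$ and the supremum bound otherwise,
$$|v_j(\theta,x)-v_j(\theta,b(\theta))|\le2\sum_{Q\in\mathcal Q_j}V_Q\,g_Q(\theta,x).$$
Integrate against $m$, apply Cauchy–Schwarz, sum over $j$, and take the supremum over $v$:
$$\|m-m_c\|\le C\sum_{j\ge0}2^{-j(s-D/2)}\Big(\sum_{Q\in\mathcal Q_j}q_Q^2\Big)^{1/2}.\tag{11}$$
By (10), the right side is at most $C\sqrt{AE}\sum_j2^{-j(s-d/2-1)}$. The series converges for admissible $s$. Since $E=\langle c,m-m_c\rangle$, this proves (4).

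**Step 5: Optimality of the exponent.** If $s>D/2$ is not admissible, then $p=1$ and $s\le d/2+1$. Take μ uniform on $[0,1]$, $\mathcal X=[-2,2]^d$, and $c=\frac12|x-\theta\mathbf e_1|^2$, where $\mathbf e_1$ is the first coordinate vector. For small $t>0$, let $m_t$ be the law of $(\theta,(\theta+t)\mathbf e_1)$. Its average regret is $t^2/2$.

For a Schwartz function $w$ on $\mathbb R^d$, put $v(\theta,x)=w(x-\theta\mathbf e_1)$. A cutoff in θ and a linear change of variables give $\|v\|_s\le C\|w\|_{H^s(\mathbb R^d)}$. Also $\langle v,m_t-m_c\rangle=w(t\mathbf e_1)-w(0)$. Thus
$$\liminf_{t\downarrow0}\frac{\|m_t-m_c\|}{t}\ge\sup_w\frac{|\partial_1w(0)|}{C\|w\|_{H^s}}=\infty,$$
because $\int_{\mathbb R^d}\xi_1^2(1+|\xi|^2)^{-s}d\xi=\infty$. Hence $\kappa(c)=0$. ∎

## D Proof of Theorem 3

Let $\mathcal G$ be the set of $c\in C^2$ that have a $C^2$ neighborhood on which separation holds with common constants. This set is open. For a face $A$ of $\mathcal X$, including $\mathcal X$ itself, let $T_A$ be its direction space.

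**Step 1: Losses outside $\mathcal G$ solve an overdetermined system.** Let $c\notin\mathcal G$. Since Λ can be chosen locally uniformly, there are $c_n\to c$ in $C^2$, types $\theta_n$, minimizers $y_n$ of $c_n(\theta_n,\cdot)$, and points $x_n$ with $t_n=|x_n-y_n|>0$ such that
$$|\nabla_\theta c_n(\theta_n,x_n)-\nabla_\theta c_n(\theta_n,y_n)|=o(t_n),\qquad e_n=o(t_n^2).\tag{12}$$
Here $e_n$ is the regret of $x_n$. Pass to a subsequence along which $\theta_n$, $x_n$, $y_n$ and $(x_n-y_n)/t_n$ converge to $\theta,x,y,\xi$.

Suppose $x\ne y$. Both points minimize $c(\theta,\cdot)$. If $A,B$ are the faces containing them in their relative interiors, then
$$\nabla_xc(\theta,x)\perp T_A,\quad\nabla_xc(\theta,y)\perp T_B,\quad c(\theta,x)=c(\theta,y),\quad\nabla_\theta c(\theta,x)=\nabla_\theta c(\theta,y).\tag{13}$$
These are $\dim A+\dim B+p+1$ equations in $\dim A+\dim B+p$ unknowns.

Suppose instead that $x=y$. Let $A$ contain $x$ in its relative interior. Put $w=\nabla_xc(\theta,x)$, and let $B$ be the face on which $z\mapsto w\cdot z$ is minimal. We claim that $\xi\in T_B$ and
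$$w\perp T_B,\qquad\nabla^2_{xx}c(\theta,x)\,\xi\perp T_A,\qquad\nabla^2_{\theta x}c(\theta,x)\,\xi=0.\tag{14}$$
The first condition is immediate, and the last follows from (12).

To see that $\xi\in T_B$, put $w_n=\nabla_xc_n(\theta_n,y_n)\to w$. By first-order optimality, $y_n$ minimizes $w_n\cdot z$ over $\mathcal X$. As there are finitely many vertices, $y_n\in B$ for large $n$. Taylor's formula gives $w_n\cdot(x_n-y_n)=O(t_n^2)$, so $w\cdot(x_n-y_n)=o(t_n)$. Writing $x_n$ as a convex combination of vertices gives $\operatorname{dist}(x_n,B)\le Cw\cdot(x_n-y_n)=o(t_n)$. Hence $\xi\in T_B$.

For the middle condition, take a unit vector $a\in T_A$. Points of $\mathcal X$ near $x$ can move a fixed distance in both directions $\pm a$ within $\mathcal X$. Thus $w_n\cdot a=0$. Comparing $x_n$ with $x_n\pm\sqrt{e_n}\,a$, or using optimality if $e_n=0$, gives
$$|\nabla_xc_n(\theta_n,x_n)\cdot a|\le C\sqrt{e_n}=o(t_n).$$
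Subtract and divide by $t_n$ to obtain the claim.

System (14) has $\dim B+\dim A+p$ equations. Since ξ is a unit vector in $T_B$, it has one fewer unknown.

**Step 2: $\mathcal G$ is dense.** Polynomials are dense in $C^2$. Fix one, and add a variable polynomial $P$ of degree at most three. Such a $P$ can have arbitrary values and gradients at two distinct points. It can also have an arbitrary gradient and Hessian at one point, and a symmetric matrix can send $(0,\xi)\ne0$ to any vector.

Hence, for each pair of faces, systems (13) and (14) define submersions in the unknowns and $P$ jointly. Here θ ranges over $\mathbb R^p$, the decisions range over the affine hulls of their faces, and $x\ne y$ in (13). Each solution manifold has dimension one less than the space of $P$, so its projection onto that space is Lebesgue null. By Step 1, almost every $P$ gives a loss in $\mathcal G$.

**Step 3: Approximating a prescribed best response.** Let $m$ be any best response to $c\in C^2$. We construct $c_n\in\mathcal G$ with $c_n\to c$ in $C^2$ and $m_{c_n}\to m$ weakly.

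Fix a continuous $\Psi:\Theta\times\mathcal X\to\mathbb R^k$ and the weak neighborhood $O=\{m':|\int\Psi\,d(m'-m)|<1\}$. Apply Theorem 7 to $\Phi(\theta)=\Psi(\theta,\arg\min c(\theta,\cdot))$. With measurable selection, it gives minimizers $y(\theta)$ such that $\int\Psi(\theta,y(\theta))\,d\mu=\int\Psi\,dm$.

Choose a smooth $\tilde y$ with $\|\tilde y-y\|_{L^2(\mu)}\le\tau$, and set $c'=c+a|x-\tilde y(\theta)|^2$ with $a>0$. Comparison with $y$ shows that every best response $m'$ to $c'$ satisfies $\int|x-\tilde y|^2dm'\le\tau^2$. Hence $\int|x-y|^2dm'\le4\tau^2$.

For small τ, uniform continuity of Ψ puts all these best responses in $O$, whatever $a$ is. By compactness of $\mathcal P_\mu$, the same holds for every loss sufficiently close to $c'$. Take $a$ small and use Step 2 to choose such a loss in $\mathcal G$. Since $O$ was an arbitrary basic neighborhood, the required sequence exists.

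**Step 4: Passing to games.** Let $U$ be the set of $c_0$ for which the game $c_0+F$ has an equilibrium $m^*$ with $c_0+F(m^*)\in\mathcal G$.

For density, take any $c_0$ and any equilibrium $m$. Apply Step 3 to $c=c_0+F(m)$. The base losses $c_n-F(m_{c_n})$ converge to $c_0$. Each has the equilibrium $m_{c_n}$ with equilibrium loss $c_n$, so each lies in $U$.

Now fix $c_0\in U$ and put $c^*=c_0+F(m^*)$. Any equilibrium $m$ satisfies
$$0\ge\langle c_0+F(m),m-m^*\rangle\ge\kappa(c^*)\|m-m^*\|^2,$$
so $m=m^*$ by Theorem 2.

Consider games with $\sup_m\|\mathcal L_n(m,m)-c_0-F(m)\|_{C^2}\to0$ and stable equilibria $m_n$. Every weak limit point of $m_n$ is an equilibrium of $c_0+F$. Thus $m_n\to m^*$, and $\mathcal L_n(m_n,m_n)\to c^*$ in $C^2$. Since $c^*\in\mathcal G$, this gives the constants $r,\lambda,\Lambda$. Applied to perturbations of $c_0$, it also shows that $U$ is open. ∎

## E Proof of Theorem 4

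Equilibria exist as before, because $\mathcal P_\mu$ is weakly compact and the first moment makes $\int\theta\cdot x\,dm$ continuous on it.

Let $c=f(x)-\theta\cdot x$. Step 1 of Appendix C applies with $\varphi=\max_x[\theta\cdot x-f(x)]$ and $Y=x$, along any unit direction $u$. The conjugate ψ is finite at both ends of the interval $I$ between $u\cdot b(\theta)$ and $u\cdot x$, and hence throughout $I$. Write $\theta=w+ru$ with $w\perp u$. Then (8) reads
$$e(\theta,x)\ge\int_I|r-T(w,t)|\,dt.$$

Let $A_t^+=\{u\cdot b(\theta)<t<u\cdot x\}$ and $A_t^-=\{u\cdot x<t<u\cdot b(\theta)\}$. On $A_t^\pm$ we have $\pm(T(w,t)-r)\ge0$. Since $\rho(w+ru)\le\rho(w)$,
$$\mu\{0\le\pm(T(w,t)-r)\le a\}\le\rho_0a.$$
Consequently, for $m\in\mathcal P_\mu$,
$$\int_{A_t^\pm}|r-T|\,dm\ge\int_0^\infty\big(m(A_t^\pm)-\rho_0a\big)_+da=\frac{m(A_t^\pm)^2}{2\rho_0}.$$
For almost every $t$, $(m-m_c)\{u\cdot x\le t\}=m(A_t^-)-m(A_t^+)$. Integrating over $t$ and maximizing over $u$ gives
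$$\langle c,m-m_c\rangle\ge|m-m_c|_C^2/(2\rho_0).$$

This holds for every loss in an additive game. In the proof of Theorem 1(i), it therefore also improves the equilibrium condition to $\langle\mathcal L(m,m_+),\Delta\rangle\le-|\Delta|_C^2/(2\rho_0)$. The two contributions sum to $1/\rho_0$, which proves the rate.

For the converse, take $\mathcal X=\{0,\mathbf e_1\}$ and $q(m)=m\{x=\mathbf e_1\}-\frac12$, so that $|m-m'|_C=|q(m)-q(m')|$. The game with $f=(\alpha q(m)+\varepsilon q(\bar m))x_1$ is α-monotone and ε-sensitive. Retraining solves
$$q_+=-H(\alpha q_++\varepsilon q),\qquad H(z)=\mu\{\theta_1\le z\}-\tfrac12.$$
The function $H$ is continuous, odd and bounded by $1/2$, with $H'(0)=\rho_0$. If $(\varepsilon-\alpha)\rho_0>1$, the equation $q=H((\varepsilon-\alpha)q)$ has a solution in $(0,\frac12]$. Retraining then alternates between $q$ and $-q$. ∎

## F Proofs of Theorems 5 and 6

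Let $c$ be the equilibrium loss. Almost surely all sampled types lie in $\Theta_0$. Let $m^\circ$ be the law of $(\theta,b(\theta))$ under $\mu_N$.

**Lemma 3.** *With probability at least $1-\delta$, we have $\|m^\circ-m^{PS}\|\le C\zeta$ and*
$$\langle c,m-m^\circ\rangle\ge\kappa'\|m-m^\circ\|^2-C\zeta^2\quad\text{for all }m\in\mathcal P_{\mu_N}.$$

*Proof.* We may assume $\zeta\le1$, since all distances are bounded. The measure $m^\circ$ is an average of independent bounded vectors in $H^{-s}$ with mean $m^{PS}$. The second-moment bound and the bounded differences inequality give the first claim with probability $1-\delta/3$.

Write $\Delta=m-m^\circ$ and $E=\langle c,\Delta\rangle$. We first obtain a rough bound for an admissible $s'<s$. At most $C2^{jD}$ cubes of $\mathcal Q_j$ meet $\Theta\times\mathcal X$. Apply Lemma 2 to each family $G_{Q,a}$, with $\tau=1$ and $u_j=C(j+\log(e/\delta))$. With probability $1-\delta/3$, (9) gives, for all cubes and all $m\in\mathcal P_{\mu_N}$,
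$$q_Q\le2\sqrt{6Ah^{p-2}E_Q}+Cu_j/N.$$
Multiply by $q_Q$, apply Young's inequality, and use $\sum_Qq_Q\le2$:
$$\sum_{Q\in\mathcal Q_j}q_Q^2\le48Ah^{p-2}E+Cu_j/N.$$
The derivation of (11) applies to $\mu_N$ and $s'$. It yields
$$\|\Delta\|_{H^{-s'}}\le C(\sqrt E+\zeta).\tag{15}$$

We now recover the sharp constant. By Rellich's theorem, the unit ball of $\|\cdot\|_s$ contains a finite τ-net for $\|\cdot\|_{s'}$. For each $v$ in this net, put
$$G_a(\theta)=\max_x\big[v(\theta,x)-v(\theta,b(\theta))-e(\theta,x)/a\big].$$
These functions are nonnegative, uniformly bounded and nondecreasing in $a$. Selecting a maximizer for each type and using Definition 3,
$$\mu(G_a)\le\sup_{r\ge0}\big[r-\kappa(c)r^2/a\big]=\frac a{4\kappa(c)}.$$
Also $\langle v,\Delta\rangle\le\mu_N(G_a)+E/a$. Apply Lemma 2 after rescaling, take a union bound over the net, and optimize over $a$. With probability $1-\delta/3$, every $v$ in the net and every $m$ satisfy
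$$\langle v,\Delta\rangle\le\sqrt{(1+5\tau)E/\kappa(c)}+C_\tau\zeta^2.$$
Bounding the approximation error of the net by (15) gives
$$\|\Delta\|\le\Big(\sqrt{(1+5\tau)/\kappa(c)}+C\tau\Big)\sqrt E+C_\tau\zeta,$$
where $C$ does not depend on τ. Choose τ so that the coefficient of $\sqrt E$ is less than $1/\sqrt{\kappa'}$. Squaring and applying Young's inequality finishes the proof. ∎

Work on the event of Lemma 3. Write $m=m^{(t)}$, $m_+=m^{(t+1)}$, $\Delta=m_+-m^\circ$, $r=\|m-m^\circ\|$ and $r_+=\|\Delta\|$. Since $\|\mathcal L(m^\circ,m^\circ)-c\|_s\le(\varepsilon+\beta)C\zeta$,
$$\langle\mathcal L(m^\circ,m^\circ),\Delta\rangle\ge\kappa'r_+^2-C\zeta r_+-C\zeta^2.\tag{16}$$

**Proof of Theorem 5.** Test (5) against $m^\circ$. By (1), (2) and (16),
$$(\alpha+\kappa')r_+^2\le(\varepsilon r+C\chi)r_++C\chi^2.$$
Hence $r_+\le\frac{\varepsilon}{\alpha+\kappa'}r+C\chi$. Iterate, and use $\|m^\circ-m^{PS}\|\le C\zeta$. ∎

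**Proof of Theorem 6.** Put $\gamma=\gamma_t$ and $z=\|m_+-m\|$. By (2), (6) and (16),
$$\langle\mathcal L(m,m_+),\Delta\rangle\ge gr_+^2-\varepsilon zr_+-C\zeta r_+-C\zeta^2.$$
The regularizer contributes $\gamma\langle R(m_+-m),\Delta\rangle=\frac\gamma2(z^2+r_+^2-r^2)$. Since $\gamma\ge\varepsilon^2/g$, we have $\varepsilon zr_+\le\frac\gamma2z^2+\frac g2r_+^2$. Also $(\sigma_n+C\zeta)r_+\le\frac g4r_+^2+C\chi^2$. Testing the update against $m^\circ$ therefore gives
$$(2\gamma+g)r_+^2\le2\gamma r^2+gC'\chi^2,$$
with $C'$ independent of γ. Equivalently,
$$r_+^2-C'\chi^2\le\Big(1+\frac g{2\gamma}\Big)^{-1}\big(r^2-C'\chi^2\big).$$
Iterate, take square roots, and replace $m^\circ$ by $m^{PS}$ at a cost of $C\zeta$. For the continuum population, (16) holds with $m^\circ=m^{PS}$ and $\zeta=0$ by Definition 3, and the same argument applies. ∎
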